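\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{^{(#1)}}
\newcommand{\Cu}[1]{C\bs{#1}_{\text{up}}}
\newcommand{\step}[2]{\stackrel{(\text{#1})}{#2}}

\title{\huge Multi-Way Relay Networks with an Orthogonal Uplink: A Short Proof of the Source-Channel Coding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Timo, Lechner, Ong and Johnson determined, up to boundary cases, when several nodes can losslessly exchange correlated sources through a relay. Their model has finite alphabets, memoryless sources and channels, an orthogonal uplink, a broadcast downlink and no feedback. We give a short, self-contained proof of their theorem. Achievability follows from the law of large numbers and one application of Markov's inequality to a maximum a posteriori decoder. The same bound serves the relay and the nodes, so the proof needs neither typical sequences nor any earlier coding theorem. The converse is the usual cut-set argument, carried out once for both links.
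\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that each of $L$ nodes observes one component of a correlated memoryless source and wants to learn the others. Each node has its own noisy channel to a relay, and the relay answers all of them over one broadcast channel. For finite alphabets and memoryless channels without feedback, Timo \emph{et al.}~\cite[Thm.~1]{Timo} found single-letter conditions that decide, up to boundary cases, whether the exchange is possible.

The harder half of their theorem is achievability, because the uplink may be too weak for the relay to learn the sources. The relay receives only bin indices. In~\cite{Timo}, each node lists the index tuples that contain exactly one conditionally typical source tuple, and it searches this list with a second typicality test. The analysis treats four families of error events for a noiseless uplink, and then calls on the channel coding theorem to allow noise.

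We keep the encoders of~\cite{Timo} and replace the decoder and the analysis. Once the bin indices have reached the relay, the network is a point-to-point random code in which two source tuples have either the same codeword or independent codewords. The relay's ignorance enters only through the probability of the first case. One can therefore bound the mean total posterior weight of all wrong candidates in a line, and Markov's inequality turns this into an error bound. The terms of that bound are the conditions of the theorem, and its special case without binning handles the uplink noise.

\medskip

\emph{Paper Outline:}
\begin{itemize}
\item {\bf Section~\ref{Sec:JSCC}:} We state the model and the theorem, and we relate the proof to earlier work.
\item {\bf Appendix~\ref{App:Proof}:} We prove both halves of the theorem, each from one lemma.
\end{itemize}

\medskip

\emph{Notation:} Script letters denote sets, boldface denotes blocks of length $n$, and logarithms have base two. For $\set{L}\subseteq\{1,\ldots,L\}$, we write $\set{L}^c$ for the complement and $W\bs{\set{L}}$ for $(W\bs{l})_{l\in\set{L}}$; also ${\sim}l\triangleq\{l\}^c$. The symbols $p(\cdot)$ and $p(\cdot|\cdot)$ denote the probability mass functions (pmfs) indicated by their arguments. A Markov chain is written $A\to B\to C$, and $h$ is the binary entropy function.

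\section{Joint Source-Channel Coding}\label{Sec:JSCC}

\subsection{Setup}

The model is that of~\cite{Timo}. There are $L\geq2$ nodes, and all alphabets are finite. The source block $\bm{W}=(\bm{W}\bs{1},\ldots,\bm{W}\bs{L})$ consists of $n$ i.i.d.\ copies of a tuple $W=(W\bs{1},\ldots,W\bs{L})$, which has an arbitrary pmf on its alphabet $\set{W}$.

The uplink consists of $L$ memoryless channels with independent noise. The $l$-th has input $X\bs{l}$, output $Y\bs{0,l}$ and capacity
\begin{equation*}
\Cu{l}\triangleq\max_{X\bs{l}}I(X\bs{l};Y\bs{0,l}).
\end{equation*}
The downlink is a memoryless broadcast channel with input $X\bs{0}$ and outputs $Y\bs{1},\ldots,Y\bs{L}$.

A \emph{joint source-channel (JSC) code} of blocklength $n$ acts in three steps:
\begin{enumerate}
\item Node $l$ maps $\bm{W}\bs{l}$ to its uplink input $\bm{X}\bs{l}$.
\item The relay maps $(\bm{Y}\bs{0,1},\ldots,\bm{Y}\bs{0,L})$ to $\bm{X}\bs{0}$.
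\item Node $l$ maps $(\bm{W}\bs{l},\bm{Y}\bs{l})$ to an estimate $\hat{\bm{W}}_l$ of $\bm{W}$.
\end{enumerate}
Its error probability is $P_\text{e}\triangleq\mathbb{P}[\hat{\bm{W}}_l\neq\bm{W}\text{ for some }l]$.

\medskip

\begin{definition}
Reliable communication is \emph{achievable} if, for every $\epsilon>0$, some JSC code of sufficiently large blocklength has $P_\text{e}\leq\epsilon$.
\end{definition}

\subsection{Main Result}

\begin{theorem}[Timo, Lechner, Ong and Johnson]\label{Thm:JSCC}
In the above model, suppose that
\begin{subequations}\label{Eqn:JSCC}
\begin{equation}\label{Eqn:Up}
H(W\bs{\set{L}}|W\bs{\set{L}^c})<\sum_{l\in\set{L}}\Cu{l}
\end{equation}
for every nonempty strict subset $\set{L}$ of $\{1,\ldots,L\}$, and that some pmf for $X\bs{0}$ gives
\begin{equation}\label{Eqn:Down}
H(W\bs{\sim l}|W\bs{l})<I(X\bs{0};Y\bs{l}),\quad l=1,\ldots,L.
\end{equation}
\end{subequations}
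Then reliable communication is achievable. Conversely, if it is achievable, then there is a pmf for $X\bs{0}$ such that all of~\eqref{Eqn:Up} and~\eqref{Eqn:Down} hold with $\leq$ in place of $<$.
\end{theorem}

\medskip

The converse in~\cite{Timo} is worded with ``or'' between the two conditions. The argument there yields both, and so does ours.

\subsection{Remarks}

\emph{The Code:} The encoders below are due to~\cite{Timo}. They build on random binning~\cite{SW,Cover}, on the cascaded binning of Wyner, Wolf and Willems~\cite{WWW}, and on Tuncel's joint decoding for broadcast channels with side information~\cite{Tuncel}.

\medskip

\emph{The Error Bound:} Lemma~\ref{Lem:MAP} combines familiar ideas. Without binning, it is a random-coding union bound weakened by Markov's inequality; see Gallager~\cite[Prob.~5.16]{Gallager}, Polyanskiy \emph{et al.}~\cite{PPV} and Tauste Campo \emph{et al.}~\cite{Tauste} for bounds of this kind. Yassaee, Aref and Gohari~\cite{YAG1,YAG2} avoid typicality by averaging the total weight of the competitors, using stochastic decoders and Jensen's inequality. The sum over subsets in~\eqref{Eqn:Node} appears in their one-shot Slepian-Wolf bound~\cite[Thm.~2]{YAG2}.

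The closest analysis is Merhav's~\cite{Merhav}. He studies maximum a posteriori (MAP) decoding, with side information, of random binning followed by a random channel code. He separates same-bin from different-bin competitors, as we do, and obtains exact error exponents by enumerating types. Describing a network by the probability that it confuses two source tuples is standard in network coding~\cite{Ho}. Our contribution is the observation that one elementary bound of this kind gives all of the achievability in Theorem~\ref{Thm:JSCC}.

\medskip

\emph{General Networks:} Han~\cite{Han} treats the multicast of correlated sources over networks of independent channels. Yassaee and Aref~\cite{YA} treat cooperative relay networks by Wyner-Ziv coding, sliding-window decoding and a covering argument for polytopes. Liu and Li~\cite{LiuLi} give one-shot bounds for acyclic networks, based on the Poisson matching lemma. These works have wider aims and need more machinery, none of which is used here.

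\medskip

\emph{What is Simplified:} Compared with~\cite{Timo}, the achievability proof dispenses with the typical sets and their two tolerances, the conditional typicality lemma, the list of bin tuples, the four families of error events, and the appeal to the channel coding theorem. We claim no new idea in the converse, where we only merge the uplink and downlink calculations of~\cite{Timo}.

\appendices

\section{Proof of Theorem~\ref{Thm:JSCC}}\label{App:Proof}

\subsection{Proof of Theorem~\ref{Thm:JSCC} (Achievability)}

\subsubsection{Proof Outline}

We bound the error of MAP decoding for a single use of an arbitrary channel. Treating a block as one use, we apply this bound at the relay and at the nodes.

\medskip

\subsubsection{Preliminaries}

Take three independent random objects, all with finite ranges:
\begin{itemize}
\item a pair $(U,V)$, the message and the side information;
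\item a map $f$ from messages to bins, with collision probabilities $c(u,u')\triangleq\mathbb{P}[f(u)=f(u')]$;
\item a codebook with one entry $x(b)$ for each bin $b$, drawn i.i.d.\ from a pmf $p_X$.
\end{itemize}
Send $X\triangleq x(f(U))$ over a channel $q(y|x)$, call the output $Y$, and put $q(y)\triangleq\sum_x p_X(x)q(y|x)$. The \emph{MAP estimate} $\hat{U}$ maximises the weight
\begin{equation*}
s(u)\triangleq p(u|V)\,q\big(Y\big|x(f(u))\big),
\end{equation*}
with ties broken by a fixed rule.

\medskip

\begin{lemma}\label{Lem:MAP}
We have $\mathbb{P}[\hat{U}\neq U]\leq\mathbb{E}\min\{1,Z\}$, where
\begin{equation}\label{Eqn:Z}
Z\triangleq\frac{q(Y)}{p(U|V)\,q(Y|X)}+\sum_{u\neq U}c(u,U)\frac{p(u|V)}{p(U|V)}.
\end{equation}
\end{lemma}

\medskip

\begin{IEEEproof}
The pair $(X,Y)$ has pmf $p_X(x)q(y|x)$ whatever the values of $U$, $V$ and $f$. Hence $f$ is independent of $T\triangleq(U,V,X,Y)$.

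Condition on $T$. This fixes $s(U)=p(U|V)q(Y|X)>0$. A message $u\neq U$ shares the bin of $U$ with probability $c(u,U)$, and then its codeword is $X$. Otherwise, its codeword is a fresh draw from $p_X$. Thus
\begin{equation*}
\mathbb{E}[s(u)|T]\leq p(u|V)\big(q(Y)+c(u,U)\,q(Y|X)\big).
\end{equation*}
Summing over $u\neq U$ shows that $\sum_{u\neq U}s(u)/s(U)$ has conditional mean at most $Z$. An error forces this ratio to be at least one, so Markov's inequality gives $\mathbb{P}[\hat{U}\neq U|T]\leq\min\{1,Z\}$.
\end{IEEEproof}

\medskip

From now on, $q(\bm{y}|\bm{x})$ is the block transition law of the link indicated by its arguments, and $q(\bm{y})$ is the output pmf of that link under a random codeword. All random choices in the code are independent of each other and of the source.

\medskip

\subsubsection{Uplink Code Construction}

By~\eqref{Eqn:Up}, every $\Cu{l}$ is positive, and we can fix rates $0<r\bs{l}<\Cu{l}$ with
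\begin{equation*}
H(W\bs{\set{L}}|W\bs{\set{L}^c})<\sum_{l\in\set{L}}r\bs{l}
\end{equation*}
for all nonempty strict subsets $\set{L}$. Let $f\bs{l}$ be a uniformly random function from the source blocks of Node $l$ to a set of $M\bs{l}\triangleq\lceil2^{nr\bs{l}}\rceil$ bins. Give each bin an uplink codeword with i.i.d.\ symbols from a pmf that attains $\Cu{l}$. Node $l$ sends the codeword of $B\bs{l}\triangleq f\bs{l}(\bm{W}\bs{l})$. Write
\begin{equation*}
f(\bm{w})\triangleq\big(f\bs{1}(\bm{w}\bs{1}),\ldots,f\bs{L}(\bm{w}\bs{L})\big),\qquad B\triangleq f(\bm{W}).
\end{equation*}

\subsubsection{Downlink Code}

Give each bin tuple $b$ a codeword $\bm{x}\bs{0}(b)$ with i.i.d.\ symbols from the pmf in~\eqref{Eqn:Down}. The relay forms the maximum-likelihood estimate $\hat{B}\bs{l}$ of each $B\bs{l}$ from $\bm{Y}\bs{0,l}$, and it sends $\bm{x}\bs{0}(\hat{B})$, where $\hat{B}\triangleq(\hat{B}\bs{1},\ldots,\hat{B}\bs{L})$.

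\medskip

\subsubsection{Decoding}

Node $l$ outputs a $\bm{w}$ that maximises
\begin{equation*}
p(\bm{w}|\bm{W}\bs{l})\;q\big(\bm{Y}\bs{l}\big|\bm{x}\bs{0}(f(\bm{w}))\big).
\end{equation*}

\subsubsection{Error Analysis}

Probabilities are averaged over the code. Consider an \emph{ideal} system in which the relay sends $\bm{x}\bs{0}(B)$. Driven by the same source, code and noise, it agrees with the real system unless $\hat{B}\neq B$. Therefore
\begin{equation}\label{Eqn:Union}
\mathbb{E}[P_\text{e}]\leq\sum_{l=1}^L\Big(\mathbb{P}[\hat{B}\bs{l}\neq B\bs{l}]+\mathbb{P}_\text{ideal}[\hat{\bm{W}}_l\neq\bm{W}]\Big).
\end{equation}
In the rest of this analysis, $\bm{X}\bs{0}$ and $\bm{Y}\bs{l}$ belong to the ideal system.

\emph{The relay.} The index $B\bs{l}$ is uniform and independent of the uplink codebook. Apply Lemma~\ref{Lem:MAP} with $U=B\bs{l}$, constant $V$ and the identity as the bin map. There are no collisions, so
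\begin{equation}\label{Eqn:Relay}
\mathbb{P}[\hat{B}\bs{l}\neq B\bs{l}]\leq\mathbb{E}\min\{1,A_l\},
\end{equation}
where
\begin{equation*}
A_l\triangleq\frac{M\bs{l}\,q(\bm{Y}\bs{0,l})}{q(\bm{Y}\bs{0,l}|\bm{X}\bs{l})}.
\end{equation*}

\emph{The nodes.} Apply Lemma~\ref{Lem:MAP} with $U=\bm{W}$, $V=\bm{W}\bs{l}$ and the bin map $f$. A candidate $\bm{w}\neq\bm{W}$ with $p(\bm{w}|\bm{W}\bs{l})>0$ differs from $\bm{W}$ at a nonempty set of nodes $\set{L}\subseteq{\sim}l$. Its collision probability is $1/\prod_{k\in\set{L}}M\bs{k}$, and the ratio multiplying this in~\eqref{Eqn:Z} is $p(\bm{w})/p(\bm{W})$. The candidates with a given $\set{L}$ all agree with $\bm{W}$ on $\set{L}^c$, so their probabilities $p(\bm{w})$ sum to at most $p(\bm{W}\bs{\set{L}^c})$. Hence
\begin{equation}\label{Eqn:Node}
\mathbb{P}_\text{ideal}[\hat{\bm{W}}_l\neq\bm{W}]\leq\mathbb{E}\min\Big\{1,\;D_l+\!\!\sum_{\emptyset\neq\set{L}\subseteq\sim l}\!\!G_{\set{L}}\Big\},
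\end{equation}
where
\begin{align*}
D_l&\triangleq\frac{q(\bm{Y}\bs{l})}{p(\bm{W}|\bm{W}\bs{l})\,q(\bm{Y}\bs{l}|\bm{X}\bs{0})},\\
G_{\set{L}}&\triangleq\frac{1}{p(\bm{W}\bs{\set{L}}|\bm{W}\bs{\set{L}^c})\prod_{k\in\set{L}}M\bs{k}}.
\end{align*}

\emph{The limit.} The source symbols are i.i.d., and so are the input-output pairs on each link. By the weak law of large numbers, as $n\to\infty$,
\begin{align*}
\tfrac1n\log A_l&\to r\bs{l}-\Cu{l},\\
\tfrac1n\log D_l&\to H(W\bs{\sim l}|W\bs{l})-I(X\bs{0};Y\bs{l}),\\
\tfrac1n\log G_{\set{L}}&\to H(W\bs{\set{L}}|W\bs{\set{L}^c})-\sum_{k\in\set{L}}r\bs{k}
\end{align*}
in probability. Each $\set{L}$ in~\eqref{Eqn:Node} omits $l$ and so is a strict subset. All the limits are therefore negative, and $A_l$, $D_l$ and $G_{\set{L}}$ tend to zero in probability. By bounded convergence, the right sides of~\eqref{Eqn:Relay} and~\eqref{Eqn:Node} tend to zero, and~\eqref{Eqn:Union} gives $\mathbb{E}[P_\text{e}]\to0$. For each $n$, some code has $P_\text{e}\leq\mathbb{E}[P_\text{e}]$. \hfill$\blacksquare$

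\subsection{Proof of Theorem~\ref{Thm:JSCC} (Converse)}

We use Fano's inequality and the basic properties of entropy and mutual information~\cite[Chap.~2]{CT}. For $0<\epsilon\leq1/2$, put $\eta\triangleq h(\epsilon)+\epsilon\log|\set{W}|$.

\medskip

\begin{lemma}\label{Lem:Cut}
Let $\bm{X}$ and $\bm{Y}$ be the input and output of $n$ uses of a memoryless channel without feedback. Suppose that
\begin{equation*}
\bm{W}\to\bm{X}\to\bm{Y},\qquad\bm{W}\to(\bm{W}\bs{\set{L}^c},\bm{Y})\to\hat{\bm{W}}
\end{equation*}
and $\mathbb{P}[\hat{\bm{W}}\neq\bm{W}]\leq\epsilon$. Then
\begin{equation*}
H(W\bs{\set{L}}|W\bs{\set{L}^c})\leq I(\bar{X};\bar{Y})+\eta,
\end{equation*}
where the pmf of $\bar{X}$ is the average of those of $X_1,\ldots,X_n$, and $\bar{Y}$ is the channel output for input $\bar{X}$.
\end{lemma}

\medskip

\begin{IEEEproof}
Since the source is i.i.d.,
\begin{align*}
nH(W\bs{\set{L}}|W\bs{\set{L}^c})-n\eta
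&\step{a}{\leq}I(\bm{W};\bm{Y}|\bm{W}\bs{\set{L}^c})\\
&\step{b}{\leq}H(\bm{Y})-H(\bm{Y}|\bm{X})\\
&\step{c}{\leq}\sum_{i=1}^nI(X_i;Y_i)\step{d}{\leq}nI(\bar{X};\bar{Y}).
\end{align*}
In (a), the second Markov chain and Fano's inequality give $H(\bm{W}|\bm{W}\bs{\set{L}^c},\bm{Y})\leq H(\bm{W}|\hat{\bm{W}})\leq n\eta$. Step (b) uses the first chain, (c) uses subadditivity of entropy and the product form of the channel law, and (d) is concavity in the input pmf.
\end{IEEEproof}

\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{Thm:JSCC} (Converse)]
Take a JSC code with $P_\text{e}\leq\epsilon$.

\emph{Uplink.} Fix a nonempty strict subset $\set{L}$ and a node $l\notin\set{L}$. Regard the uplinks in $\set{L}$ as one channel with output $\bm{Y}=(\bm{Y}\bs{0,k})_{k\in\set{L}}$. The estimate $\hat{\bm{W}}_l$ is a function of $\bm{W}\bs{\set{L}^c}$, $\bm{Y}$ and the independent noise on the remaining links, so Lemma~\ref{Lem:Cut} applies. The reasoning of step (c), applied across these uplinks, gives $I(\bar{X};\bar{Y})\leq\sum_{k\in\set{L}}\Cu{k}$. Thus
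\begin{equation}\label{Eqn:ConvUp}
H(W\bs{\set{L}}|W\bs{\set{L}^c})-\sum_{k\in\set{L}}\Cu{k}\leq\eta.
\end{equation}

\emph{Downlink.} Apply Lemma~\ref{Lem:Cut} to $\bm{X}\bs{0}$, $\bm{Y}\bs{l}$ and $\hat{\bm{W}}_l$ with $\set{L}={\sim}l$. The pmf of $\bar{X}$ is the same for every $l$, so
\begin{equation}\label{Eqn:ConvDown}
\min_{X\bs{0}}\max_l\Big[H(W\bs{\sim l}|W\bs{l})-I(X\bs{0};Y\bs{l})\Big]\leq\eta.
\end{equation}
The minimum is attained, since the objective is continuous on the compact set of input pmfs.

The left sides of~\eqref{Eqn:ConvUp} and~\eqref{Eqn:ConvDown} do not depend on the code, and $\eta\to0$ as $\epsilon\to0$. Both are therefore at most zero.
\end{IEEEproof}

\end{document}
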